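# Worst-Case Convergence of Gradient Pursuit: Norm-Independent Bounds with Optimal Exponents

Claude

*Autonomous unpublished manuscript*

***Abstract*—** The known convergence guarantee for Gradient Pursuit on a general dictionary $\Phi$ of unit norm atoms deteriorates with $\|\Phi\|^2$, while that for Matching Pursuit does not. Let $\omega$ be the constant in the Matching Pursuit rate $1-\omega$, and let $T=\omega^{-1}\log(1/\epsilon)$ with $\epsilon\le1/2$. It is shown that in dimension $M$, Gradient Pursuit reaches relative error $\epsilon$ within $O(T\min\{\|\Phi\|^2,\ TM\log 2M,\ T^2\})$ iterations. The last two bounds involve neither the norm of the dictionary nor the number of atoms.

Matching lower bounds are proved in two regimes, for small $\omega$ and dictionaries with $\|\Phi\|^2\le L$, $L$ large. If the dimension is bounded by a fixed $M\ge3$, the worst-case number of iterations has order $T\min\{L,T\}$. If the dimension is unrestricted, the worst-case number of iterations needed to halve the residual has order $\omega^{-1}\min\{L,\omega^{-2}\}$. Gradient Pursuit can therefore need of order $\omega^{-3}$ iterations where Matching Pursuit needs $O(\omega^{-1})$.

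***Index Terms*—** Sparse approximation, Gradient Pursuit, Matching Pursuit, steepest descent, worst-case convergence.

## I. Introduction

Greedy pursuits approximate a signal $x\in\mathbb R^M$ by collecting columns, or atoms, of a dictionary $\Phi\in\mathbb R^{M\times N}$ one at a time. They differ in how they revise the coefficients. Matching Pursuit (MP) [1] changes one coefficient, and Orthogonal Matching Pursuit [2] solves a least squares problem. Gradient Pursuit (GP), due to Blumensath and Davies [3], takes one steepest descent step in all the coefficients selected so far.

Throughout, the atoms have unit norm and span $\mathbb R^M$, so that

$$\omega(\Phi)=\min_{\|r\|=1}\|\Phi^Tr\|_\infty^2$$

lies in $(0,1]$. If $0<\omega\le\omega(\Phi)$, each MP iteration multiplies the squared residual norm by at most $1-\omega$. For GP, Theorem 3 of [3] gives

$$\|r^n\|^2\le\Big(1-\frac{\omega}{\|\Phi\|^2}\Big)\|r^{n-1}\|^2. \tag{1}$$

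Since $\|\Phi\|^2\ge N/M$, this guarantee vanishes as a dictionary is refined. Using only the selected atoms in its proof gives a bound free of $\|\Phi\|$, but with the slow decay $n^{-\omega}$.

The analysis was extended to stagewise weak selection and approximate conjugate gradient updates in [4]. Hernández and Vera [5] obtained explicit factors under a restricted isometry condition, when all selected atoms lie in the support of a sparse signal. Rates are also known for a different combination of gradient and MP steps [6], and sharp rates are known for MP in Hilbert space [7]. On a fixed set of atoms GP is steepest descent, whose zigzag behaviour was described by Akaike [8] (see also [9]). For GP on general dictionaries, we know of no published bound of better order than (1).

This paper shows that the loss in (1) does occur, but that it saturates. The relative squared error is at most $\exp(-\omega n^{1/3}/5)$ for every dictionary, and at most $\exp(-\omega\sqrt{n/(4M\log 2M)})$ in dimension $M$. Neither power of $n$ can be increased. The upper bounds come from counting atoms: GP is slow only after it has selected many atoms, and it cannot select many atoms without making progress.

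### A. Paper Overview

Section II recalls the algorithm, and Section III proves the upper bounds. Section IV constructs the slow examples, first in three dimensions and then in high dimension. Section V compares the bounds and states what remains open.

### B. Notation

We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm, and $\mathbf 1$ for a vector of ones. Logarithms are natural. The set $\Gamma^n$ indexes the atoms selected in the first $n$ iterations, $k_n=|\Gamma^n|$, and $\Phi_{\Gamma^n}$ is the corresponding submatrix. An atom is *new* in iteration $n$ if its index is not in $\Gamma^{n-1}$, and *old* otherwise. The positive constants $c$ and $C$, and those implied by $O(\cdot)$, are absolute and may change from line to line.

## II. Gradient Pursuit

In terms of residuals, GP is the following algorithm.

1) Set $r^0=x$ and $\Gamma^0=\emptyset$.
2) For $n=1,2,\dots$, while $r^{n-1}\ne0$:
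   - a) choose an index $i_n$ attaining $\gamma_n=\max_i|\langle\phi_i,r^{n-1}\rangle|$;
   - b) $\Gamma^n=\Gamma^{n-1}\cup\{i_n\}$;
   - c) $g^n=\Phi_{\Gamma^n}^Tr^{n-1}$ and $a_n=\|g^n\|^2/\|\Phi_{\Gamma^n}g^n\|^2$;
   - d) $r^n=r^{n-1}-s^n$, where $s^n=a_n\Phi_{\Gamma^n}g^n$.

As in [3], an old atom may be chosen again. With $\Delta_n=\|r^{n-1}\|^2-\|r^n\|^2$, we have

$$\Delta_n=\|s^n\|^2=\langle s^n,r^{n-1}\rangle=a_n\|g^n\|^2,\qquad a_n\ge\|\Phi_{\Gamma^n}\|^{-2}\ge\frac1{k_n}. \tag{2}$$

## III. Convergence

*Theorem 1:* Let $0<\omega\le\omega(\Phi)$. For every signal and every way of resolving ties, GP satisfies

$$\|r^n\|^2\le\Big(1-\frac{4\omega}{(1+\|\Phi\|)^2}\Big)\|r^{n-1}\|^2 \tag{3}$$

and

$$\|r^n\|^2\le\exp\Big(-\omega\max\Big\{\frac{4n}{(1+\|\Phi\|)^2},\ \sqrt{\frac{n}{4M\log 2M}},\ \frac{n^{1/3}}5\Big\}\Big)\|x\|^2. \tag{4}$$

As $\|\Phi\|\ge1$, inequality (3) implies (1). The main content lies in the last two terms of (4).

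For the proof, fix $n$ with $r^n\ne0$ and put $k=k_n$ and

$$t_j=\frac1\omega\log\frac{\|r^{j-1}\|^2}{\|r^j\|^2},\qquad S=\sum_{j=1}^nt_j.$$

We must bound $S$ from below. Note that

$$t_j\ge\frac{\Delta_j}{\omega\|r^{j-1}\|^2}\ge\frac{\Delta_j}{\gamma_j^2}. \tag{5}$$

In particular $S\ge t_1\ge1$.

### A. A Single Iteration

*Lemma 1:* $\Delta_j\ge4\gamma_j^2/(1+\|\Phi_{\Gamma^j}\|)^2$.

*Proof:* We use the argument behind Buzano's inequality [10]. Write $A=\Phi_{\Gamma^j}$, $g=g^j$ and $b=A^TAg/\|Ag\|$, and let $e$ be the coordinate vector of $i_j$. Then $\|b\|\le\|A\|$ and $|\langle e,b\rangle|\le1$. The non-zero eigenvalues of $(eb^T+be^T)/2$ are among $(\langle e,b\rangle\pm\|b\|)/2$. Hence

$$\gamma_j\|Ag\|=|\langle e,g\rangle\langle b,g\rangle|\le\tfrac12(1+\|A\|)\|g\|^2.$$

The claim follows from $\Delta_j=\|g\|^4/\|Ag\|^2$. ■

### B. Counting Atoms in Dimension $M$

*Lemma 2:* $k\le4MS\log 2M$.

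The proof uses the elliptical potential argument [11], in the manner of the eluder dimension bounds of [12]. Regularising with the selected atoms themselves keeps the logarithm independent of $k$ and $\omega$.

*Proof:* Number the selected atoms $\phi_1,\dots,\phi_k$ in the order of their first selection, at iterations $n_1<\dots<n_k$. Work in their span, and let $z_j$ be the projection of $r^{n_j-1}/\gamma_{n_j}$ onto it. Then $|\langle z_j,\phi_i\rangle|\le1$ for all $i$, with equality for $i=j$. Put

$$\lambda=\frac1{4M^2-1},\qquad A_j=\lambda\sum_{i\le k}\phi_i\phi_i^T+\sum_{i\le j}\phi_i\phi_i^T.$$

By (2) and (5),

$$\sum_jz_j^TA_jz_j\le\lambda k^2+\sum_j\frac{\|g^{n_j}\|^2}{\gamma_{n_j}^2}\le\lambda k^2+kS.$$

Also $\phi_j^TA_j^{-1}\phi_j=1-\det A_{j-1}/\det A_j\le\log(\det A_j/\det A_{j-1})$, so

$$\sum_j\phi_j^TA_j^{-1}\phi_j\le M\log(1+1/\lambda)=2M\log 2M.$$

Applying the Cauchy–Schwarz inequality to $k=\sum_j|\langle A_j^{1/2}z_j,A_j^{-1/2}\phi_j\rangle|$ gives

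$$k^2\le(\lambda k^2+kS)\,2M\log 2M.$$

Finally $2\lambda M\log 2M\le1/2$, because $\log y\le(y-1/y)/2$ for $y\ge1$. ■

### C. Counting Atoms in Any Dimension

The next lemma shows that, while little progress is made, the squared gradient norm is at least proportional to the number of recently added atoms. Comparing residuals with a well chosen later residual goes back to Jones [13]. Here that residual is chosen to minimise the squared gradient norm per added atom.

*Lemma 3:* Let $I=\{j_0,\dots,j_1\}$ be an interval of iterations on which $\gamma_j\ge\gamma>0$, and suppose that $\sum_{j_0\le j<j_1}\Delta_j\le\gamma^2/16$. Let $\nu_j$ be the number of atoms added in iterations $j_0,\dots,j$. Then

$$\|g^j\|^2\ge\nu_j\gamma^2/8\qquad(j\in I).$$

*Proof:* We may assume that some atom is added. Choose $l\in I$ to minimise $\|g^l\|^2/\nu_l$ subject to $\nu_l\ge1$. It suffices to prove the claim for $l$.

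Put $v=r^{l-1}$ and $J=\{j\in I:j\le l,\ \nu_j\ge\nu_l/2\}$, which is an interval ending at $l$. For $j\in J$, the inclusion $\Gamma^j\subseteq\Gamma^l$ and the choice of $l$ give

$$\|\Phi_{\Gamma^j}^Tv\|^2\le\|g^l\|^2\le2\|g^j\|^2.$$

Thus $|\langle s^j,v\rangle|\le\sqrt2\,a_j\|g^j\|^2=\sqrt2\,\Delta_j$, and by (2),

$$\|r^{j-1}-v\|^2-\|r^j-v\|^2=\Delta_j-2\langle s^j,v\rangle\le4\Delta_j.$$

Summing up to iteration $l-1$ shows that $\|r^{j-1}-v\|\le\gamma/2$ for all $j\in J$. Every atom added during $J$ therefore has an inner product with $v$ of modulus at least $\gamma/2$. There are at least $\nu_l/2$ such atoms, so $\|g^l\|^2\ge\nu_l\gamma^2/8$. ■

*Lemma 4:* $k\le306S^2$.

*Proof:* Divide $1,\dots,n$ into consecutive blocks, closing a block as soon as its sum of $t_j$ exceeds $1/17$. The last block may be incomplete. There are at most $17S+1\le18S$ blocks.

For a block $\{j_0,\dots,j_1\}$ put $\gamma^2=\omega\|r^{j_1-1}\|^2$. Then

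$$\|r^{j_0-1}\|^2\le e^{\omega/17}\|r^{j_1-1}\|^2\le(1+\omega/16)\|r^{j_1-1}\|^2,$$

so Lemma 3 applies. With (2) and (5) it gives

$$t_j\ge\frac{\nu_j\gamma^2}{8k\omega\|r^{j-1}\|^2}\ge\frac{2\nu_j}{17k}.$$

A block that adds $p$ atoms thus contributes at least $p^2/(17k)$ to $S$. These numbers $p$ sum to $k$, so the Cauchy–Schwarz inequality yields $S\ge k/(17\cdot18S)$. ■

### D. Proof of Theorem 1

Lemma 1 gives (3). Together with (5), it gives the first term of (4), and also

$$n\le S(1+\sqrt k)^2/4\le Sk.$$

Lemma 2 now yields $n\le4MS^2\log 2M$. Lemma 4 and $S\ge1$ yield $n\le S^3(1+\sqrt{306})^2/4\le125S^3$. ■

Lemmas 1 and 2 need only $\Delta_j\ge\|g^j\|^4/\|\Phi_{\Gamma^j}g^j\|^2$. This also holds for the Approximate Conjugate Gradient Pursuit of [3] (compare [4]). That method orthogonalises $\Phi_{\Gamma^j}g^j$ against the previous step, which preserves its inner product with $r^{j-1}$ and does not increase its norm. It therefore satisfies (3), and (4) with the third term omitted.

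## IV. Lower Bounds

*Theorem 2:* There is an absolute constant $c>0$ with the following property. Let $0<\omega\le c$, $0<\epsilon\le1/2$, $L\ge1/c$ and $M\ge3$, and put $T=\omega^{-1}\log(1/\epsilon)$. There are dictionaries and signals for which GP, however it resolves ties, needs at least the following number of iterations to reach $\|r^n\|\le\epsilon\|x\|$:

- (a) $cT\min\{L,T\}$, in dimension three;
- (b) $cT\min\{L,\ M/\omega,\ 1/\omega^2\}$, in dimension at most $M$.

In both cases $\omega(\Phi)\ge\omega$, the atoms are distinct, and $\|\Phi\|^2\le N\le L$. The dictionary may depend on all the parameters.

We first allow several copies of an atom and resolve ties in favour of new atoms. Subsection IV-D removes both conventions.

### A. A Persistent Zigzag

Both examples lie in an orthogonal sum $\mathbb Re_0\oplus\mathcal V\oplus\mathbb Re_*$, with $e_0,e_*$ unit vectors. They have $N-1$ *core atoms* $\alpha e_0+\psi$, where $\psi\in\mathcal V$ and the common value $\alpha>0$ satisfies $\|\psi\|^2=1-\alpha^2\le1/25$. The remaining atom is

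$$\phi_*=\sqrt{1-\zeta^2}\,e_0+\zeta e_*,\qquad0<\zeta\le1/2.$$

The signal is $x=x_0+Ue_*$, with $x_0\perp e_*$ and $U>0$. Until $\phi_*$ is selected, the residual is the sum of $Ue_*$ and a *core part* orthogonal to $e_*$.

For $g\in\mathbb R^k$ write

$$g=h\mathbf 1/\sqrt k+f,\qquad f\perp\mathbf 1, \tag{6}$$

and call $w=|h|/\|f\|$ the *balance* of $g$.

*Lemma 5:* Let $N\ge360^2$. Suppose that in some iteration the selected atoms are exactly the core atoms and the gradient has balance in $[1/2,2]$. Suppose also that, if $\phi_*$ is ever added, it is added from a residual whose core part has norm at most $U/10$. Then for all $n$,

$$\|r^n\|^2\ge\tfrac34U^2\exp(-C\zeta^2n/N).$$

*Proof:* Let $G_n=\Phi_{\Gamma^n}^T\Phi_{\Gamma^n}$ and $\hat g^n=g^n/\|g^n\|$. Let $\sigma_n$ be the distance from $G_n\hat g^n$ to the line $\mathbb R\hat g^n$. Then

$$\sigma_n^2\le\|G_n\hat g^n\|^2\le N/a_n. \tag{7}$$

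In the iteration named in the hypothesis, $G_n$ is within $(N-1)/25$ of $\alpha^2\mathbf 1\mathbf 1^T$ in norm, so

$$\sigma_n\ge(N-1)\Big(\frac{\alpha^2w}{1+w^2}-\frac1{25}\Big)\ge\frac N4.$$

In any iteration, the vector $g^+=\Phi_{\Gamma^n}^Tr^n=g^n-a_nG_ng^n$ satisfies

$$g^+\perp g^n,\qquad\|g^+\|=a_n\sigma_n\|g^n\|,\qquad\langle\hat g^n,G_ng^+\rangle=-\sigma_n\|g^+\|.$$

If no atom is added next, then $g^{n+1}=g^+$. Taking the component of $G_n\hat g^{n+1}$ along $\hat g^n$ gives $\sigma_{n+1}\ge\sigma_n$, which is Akaike's monotonicity [8].

Suppose that $\phi_*$ is added in iteration $n+1$. Then $\sigma_n\ge N/4$, so $a_n\le1$ by (7), and $\|g^+\|\ge\|g^n\|/4$ by (2). The new entry of the gradient has modulus at most

$$\gamma_n+\|s^n\|\le2\|g^n\|\le8\|g^+\|.$$

Hence $\|g^{n+1}\|\le9\|g^+\|$. Taking the component of $G_{n+1}\hat g^{n+1}$ along $(\hat g^n,0)$ gives

$$\sigma_{n+1}\ge\sigma_n/9-|\langle\phi_*,\Phi_{\Gamma^n}\hat g^n\rangle|\ge N/36-\sqrt N\ge N/40.$$

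No atoms remain to be added. By monotonicity and (7), all step sizes from here on are at most $1600/N$.

Let $\Pi$ project onto the eigenspaces of $\Phi\Phi^T$ with eigenvalues at most $100\zeta^2$. Since $\|\Phi^Te_*\|^2=\zeta^2$, we have $\|\Pi e_*\|\ge0.99$. The residual from which $\phi_*$ is added thus has $\|\Pi r\|\ge0.89U$. From then on, each iteration applies $I-a\Phi\Phi^T$, and so multiplies $\|\Pi r\|$ by at least $1-160000\zeta^2/N\ge e^{-C\zeta^2/N}$. Before $\phi_*$ is added, $\|r^n\|\ge U$. ■

### B. Three Dimensions

Take $\mathcal V=\mathbb Re_1$, $\zeta^2=20\omega$, $\beta=20\zeta$ and $\alpha^2=1-\beta^2$. The core consists of $q$ copies of each of $\alpha e_0\pm\beta e_1$. Put

$$\rho=1-2\beta^2,\qquad x_0=\beta e_0+\alpha e_1,\qquad U=\rho^{2q}.$$

If $\|\Phi^Tr\|_\infty\le1$, the three coordinates of $r$ are bounded by $1/\alpha$, $1/\beta$ and $3/\zeta$. Hence $\omega(\Phi)\ge\zeta^2/10=2\omega$.

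Until $\phi_*$ is added, the core part of $r^n$ is

$$\rho^n\big((-1)^n\beta e_0+\alpha e_1\big).$$

Indeed, this vector is orthogonal to one of the two core vectors. The gradient is therefore supported on copies of the other, and the iteration is an MP step, which gives the formula for $n+1$.

The largest correlation of $r^n$ with a core atom is $2\alpha\beta\rho^n$, whereas $|\langle\phi_*,r^n\rangle|\le\beta\rho^n+\zeta U$. So $\phi_*$ can be a maximiser only when $\rho^n\le U/10$. The first $2q$ iterations thus add all the core atoms. Half of the entries of $g^{2q}$ vanish and the others are equal, so its balance is one. For large $q$, Lemma 5 and $\|x\|^2\le2$ give

$$\|r^n\|^2\ge\tfrac38\|x\|^2\exp\big(-C\omega(q+n/q)\big).$$

Choose $q=\lfloor c_1\min\{L,T\}\rfloor$ with $c_1$ a small constant. If $c$ in Theorem 2 is small enough, then $\beta\le1/5$ and $360^2\le N=2q+1\le L$. For $n\le c_1qT$, the right side is at least $\frac38\epsilon^{1/2}\|x\|^2>\epsilon^2\|x\|^2$. This proves (a) under our two conventions.

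### C. High Dimension

We now make GP collect many more atoms for the same progress. The atoms arrive in groups. A zigzag along $e_0$ keeps the step size small, so that a whole group is added before its correlation with the residual has changed much. Two guard atoms hold each group back until its correlation is well above that of later groups.

Let $d\ge2$ and $q\ge q_0$ be integers, where $q_0$ is a sufficiently large absolute integer. Let $\mathcal V$ have the orthonormal basis $e_1,\dots,e_{d+1}$. Define $v_1=\sqrt{1.01}\,e_1$ and, for $2\le i\le d$,

$$v_i=e_i-0.1e_{i-1},\qquad v_i'=(0.975+\theta)e_i-0.05e_{i-1}-\theta e_{i+1}.$$

Here $\theta\in(0.028,0.029)$ solves $(0.975+\theta)^2+\theta^2=1.0075$, so all these vectors have squared norm $1.01$. Put

$$\eta=10^{-5},\quad\beta^2=\frac\eta q,\quad\alpha^2=1-1.01\beta^2,\quad0<\zeta\le\frac{\beta}{30\sqrt d},\quad U=\frac\beta{2\zeta}.$$

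*Group $i$* consists of $qi$ copies of each of $\alpha e_0\pm\beta v_i$. For $i\ge2$, its two *guards* are $\alpha e_0\pm\beta v_i'$. The groups and guards form the core, and $qd^2\le N\le2qd^2$.

Write the core part of a residual as $(\beta/\alpha)Ze_0+u$ with $u\in\mathcal V$, and let $Z_n$ belong to $r^n$. The signal has $Z_0=\sqrt{1.01}$ and $u=(1,\dots,1)$. Then

$$\langle\alpha e_0\pm\beta v,r\rangle=\beta(Z\pm\langle v,u\rangle).$$

Among the core atoms, GP therefore chooses a vector $v$ of largest *score* $|\langle v,u\rangle|$, with the sign for which $\pm\langle v,u\rangle$ agrees with $Z$. If $|Z|\le4$, then $|\langle\phi_*,r\rangle|\le\beta(|Z|+0.6)$, so $\phi_*$ is not chosen while some score exceeds $0.9$.

Call iteration $n$ *regular* if

$$a_n\le6/k_n,\qquad Z_{n-1}Z_n<0,\qquad|Z_n|\le4.$$

*Phase $i$* starts with the first selection from group $i$. Its first $2qi$ iterations are its *loading*. We follow the run to the end of the loading of phase $d$, and in phase $i$ we write $m=qi$.

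The first loading is explicit. As in Subsection IV-B, each iteration is an MP step. It multiplies $u_1$ by $1-2.02\beta^2$ and $Z$ by the negative of this number. The score of $v_1$ stays above $1$ and all other scores stay below $0.93$. These $2q$ iterations therefore add group 1. They are regular because $a_n=1/\lceil n/2\rceil$, and $g^{2q}$ has balance one.

The next lemma derives the order of selection from regularity. The lemma after it shows that regularity persists.

*Lemma 6:* If all iterations before $n$ are regular, the following description holds up to and including the selection in iteration $n$.

1. The phases occur in order, and the selected score always exceeds $0.9$. The loading of phase $i$ adds group $i$, with alternating signs.
2. For $i<d$, phase $i$ has $O(m)$ iterations. Its only further additions are the two guards of group $i+1$.
3. A residual entering an iteration of phase $i$ satisfies

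$$|u_j|\le0.51\ \ (j<i),\qquad0.49\le u_i\le1.01,\qquad u_j=1+O(1/q)\ \ (j>i). \tag{8}$$

4. During the loading of phase $i\ge2$, we have $|u_i-1|\le0.002$ and $|u_{i-1}-1/2|\le0.002$, and $u_{i-1}$ strictly decreases.

*Proof:* We argue by induction on the iteration, starting after the first loading. We first control the coordinates and then identify the next selection.

*The update.* In phase $i$ the number $k$ of selected atoms lies between $qi^2/2$ and $3qi^2$. By (2) and regularity,

$$\frac{\eta}{3m^2}\le a\beta^2\le\frac{12\eta}{m^2}. \tag{9}$$

Let $V$ have as columns the signed vectors $\pm v$ of the selected atoms. These cancel in pairs with at most one exception, so $b=V\mathbf 1$ is zero or a single column. If $K_j\le2m$ atoms of group $j$ have been selected, then

$$u^+=u-a\beta^2\Big(\sum_{j\le i}K_j\langle v_j,u\rangle v_j+z\Big). \tag{10}$$

Here $z$ is $Zb$ plus the terms $\langle v_j',u\rangle v_j'$ of the selected guards. By (8) all scores are at most $1.12$. Thus $\|z\|_\infty=O(1)$, and $z_j=0$ for $j>i+2$. It follows that

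$$\|u^+-u\|_\infty\le36\eta/m. \tag{11}$$

*Earlier coordinates.* Suppose that $j<i$ and $0.4\le|u_j|\le0.51$. In coordinate $j$ of the sum in (10), group $j$ contributes a term with the sign of $u_j$ and modulus at least $0.34K_j$. Group $j+1$ contributes at most $0.23K_j$ in modulus, since $K_{j+1}\le2K_j$. As $K_j\ge2q$, the coordinate moves strictly towards zero. Together with (11), this preserves $|u_j|\le0.51$.

*The current and later coordinates.* Phase $i\ge2$ starts with $u_{i-1}=1/2+O(1/q)$ and $u_i=1+O(1/q)$, as the last part of this proof shows for the preceding phase. By (11), the loading changes each coordinate by at most $72\eta<0.001$. This gives assertion 4.

After the loading, $K_i=2m$ and $\langle v_i,u\rangle\ge0.43$. By (9) and (10), $u_i$ decreases by at least $c/m$ per iteration while (8) holds. It can therefore remain above $0.49$ for only $O(m)$ iterations. We show below that the phase ends before it falls that far.

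A coordinate $j>i$ changes only in phases $j-2$ and $j-1$, by $O(m^{-2})$ per iteration. Its total change is thus $O(1/q)$. The constants here use only $\|u\|_\infty\le1.01$ and $|Z|\le4$.

*Selection during the loading, $i\ge2$.* The score of $v_i$ exceeds $0.94$. Vectors of smaller index have scores below $0.6$, and those of larger index have scores below $0.93$. It remains to compare $v_i$ with $v_i'$. Put $\xi=v_i'-v_i$ and

$$D_i(u)=\langle\xi,u\rangle=0.05u_{i-1}-0.025u_i+\theta(u_i-u_{i+1}).$$

The phase starts with $D_i\le0$. We have $\langle\xi,v_{i-1}\rangle\ge0.05$ and $\langle\xi,v_i\rangle>-0.002$, and $\xi\perp v_j$ for $j<i-1$. Also $\langle v_{i-1},u\rangle\ge0.44$ and $0<\langle v_i,u\rangle\le1$. Hence (10) gives

$$D_i(u)-D_i(u^+)\ge a\beta^2\big(0.018K_{i-1}-O(1)\big)>0.$$

After the first iteration of the loading, $v_i$ therefore has strictly the largest score. Since $Z$ alternates in sign and new atoms are preferred, $2qi$ iterations add the whole group.

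*Selection after the loading, $i<d$.* Vectors of index at least $i+2$ have scores at most $0.925+O(1/q)$. If $u_i\ge0.99$, they are beaten by $v_i$, whose score is at least $0.939$. If $u_i\le0.99$, they are beaten by $v_{i+1}'$, whose score is

$$0.975-0.05u_i+O(1/q)\ge0.9255-O(1/q).$$

Group $i+1$ is beaten by its guards as long as $D_{i+1}=0.05(u_i-1/2)+O(1/q)$ is positive.

The first residual with $D_{i+1}\le0$ has $u_i=1/2+O(1/q)$, by (11). For this residual and the two before it, $v_{i+1}$ and $v_{i+1}'$ have scores $0.95+O(1/q)$, and all other scores are below $0.93$. The two earlier residuals select the two guards, since $Z$ alternates. The third starts phase $i+1$. ■

*Lemma 7:* All iterations up to the end of the last loading are regular. From iteration $2q$ to that point, the balance $w_n$ of $g^n$ is $1+O(1/q)$.

*Proof:* We prove by induction that the iterations are regular and that $w_n\in[1/2,2]$.

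*Step 1: the line search.* Consider an iteration $n\ge2q$ to which Lemma 6 applies and in which $w=w_n\in[1/2,2]$. Its gradient is $g=\beta(Z\mathbf 1+V^Tu)$. Decompose $g$ and $g^+=\Phi_{\Gamma^n}^Tr^n$ as in (6).

Some fully selected group, either $i-1$ or $i$, has score at least $0.4$ and at least $m/2$ atoms of each sign. Thus

$$c\beta\sqrt m\le\|f\|\le1.12\beta\sqrt k. \tag{12}$$

Moreover $\|\Phi_{\Gamma^n}g\|^2\ge\alpha^2kh^2$ and $\|g\|^2\le5h^2$. So $a\le6/k$, and (9)–(11) hold for this iteration.

The vector $f^+-f$ is the projection of $-a\beta^2V^TVg$ onto $\mathbf 1^\perp$. The matrix $VV^T$ has bounded bandwidth and entries $O(m)$, so $\|V\|^2=O(m)$. Consequently

$$\|f^+-f\|=O(1/m)\|f\|. \tag{13}$$

Exact line search gives $hh^++\langle f,f^+\rangle=0$. Hence $h^+$ and $h$ have opposite signs, and the product $ww^+$ of the two balances is the cosine of the angle between $f$ and $f^+$. By (13),

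$$\log w^+=-\log w+O(m^{-2}). \tag{14}$$

Both before and after the step, $Z=h/(\beta\sqrt k)-\langle b,u\rangle/k$. The first term has modulus between $c\sqrt{m/k}$ and $3$, and the second is $O(1/k)$. So $Z$ has the sign of $h$, and $|Z|\le4$. The iteration is regular.

*Step 2: adding an atom.* Now let $h^+,f^+,w^+$ belong to iteration $n-1$, and put $k=k_{n-1}$. Suppose that iteration $n$ adds an atom, and let $y$ be its gradient entry minus the mean entry of $g^+$. By the selection rule and Step 1, $y$ has the sign of $h^+$, and $|y|/\beta$ equals the selected score plus $O(1/k)$.

Put

$$p=\sqrt{\frac k{k+1}}\,\frac{|y|}{\|f^+\|},\qquad\tau=\frac p{\sqrt{k+1}}.$$

Appending the entry gives

$$|h|=\sqrt{1+1/k}\,|h^+|+\frac{|y|}{\sqrt{k+1}},\qquad\|f\|^2=(1+p^2)\|f^+\|^2.$$

Therefore

$$\log w_n=\log\frac{w^++\tau}{1+\tau}+\delta_n,\qquad\delta_n=\log(1+\tau)+\frac12\log\frac{1+1/k}{1+p^2}.$$

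By (12) and (13), the numbers $p^2$, $\tau$ and $\delta_n$ are $O(1/m)$, and $\tau\ge c/k$.

Apply the mean value theorem to $t\mapsto\log((e^t+\tau)/(1+\tau))$, which vanishes at zero, and use (14). With $\ell_n=\log w_n$, we obtain

$$\ell_n=-(1-\kappa_n)\ell_{n-1}+\delta_n+O(m^{-2}),\qquad\frac ck\le\kappa_n\le\frac Cm. \tag{15}$$

If no atom is added, the recurrence holds with $\kappa_n=\delta_n=0$.

*Step 3: summing the errors.* Between consecutive loading iterations, each of $|y|$, $\|f^+\|$ and $k$ changes by a factor $1+O(1/m)$. This follows from (11), (13) and $p^2=O(1/m)$. In such iterations $\delta_n-\delta_{n-1}=O(m^{-2})$.

Elsewhere this difference vanishes, except at the two ends of the loading and at or just after the addition of a guard. There are at most six such exceptions per phase, and at each the difference is $O(1/m)$.

Set $\delta_{2q}=0$ and $\lambda_n=\ell_n-\delta_n/2$, so that $\lambda_{2q}=0$. Then (15) becomes

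$$\lambda_n=-(1-\kappa_n)\lambda_{n-1}+\tfrac12(\delta_n-\delta_{n-1})+O(m^{-2}).$$

Over phase $i$, the moduli of the additive terms sum to at most $C_0/(qi)$. Over a complete phase $i\ge2$, the $2qi$ loading iterations give $\prod(1-\kappa_n)\le1-c_0/i$, because $k\le3qi^2$. Here $C_0$ and $c_0\in(0,1)$ are absolute.

Put $B=C_0/(c_0q)$. Since $(1-c_0/i)B+C_0/(qi)=B$, we have $|\lambda_n|\le B$ at the end of each phase, and $|\lambda_n|\le2B$ throughout. Thus $\ell_n=O(1/q)$, which closes the induction when $q_0$ is large. ■

We can now prove (b) under our two conventions. Until $\phi_*$ is added, the core part has norm at most $\|x_0\|\le\sqrt{2d}\le U/10$. Lemmas 5 and 7 therefore give

$$\|r^n\|^2\ge0.7\|x\|^2\exp\big(-C\zeta^2n/(qd^2)\big). \tag{16}$$

To bound $\omega(\Phi)$, suppose that $\|\Phi^Tr\|_\infty\le1$. Sums and differences of paired atoms bound the $e_0$ coordinate by $1/\alpha$ and every score by $1/\beta$. Using $v_1,\dots,v_d,v_d'$ in turn gives $\|u\|_\infty=O(1/\beta)$, and $\phi_*$ bounds the $e_*$ coordinate by $3/\zeta$. Hence $\|r\|^2=O(\zeta^{-2})$, that is, $\omega(\Phi)\ge c\zeta^2$.

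Take $\zeta^2$ to be a constant multiple of $\omega$ for which $\omega(\Phi)\ge2\omega$. This is compatible with $\zeta\le\beta/(30\sqrt d)$ whenever $qd\le c_2/\omega$, for an absolute $c_2>0$. By (16), GP then needs at least $cTqd^2$ iterations.

It remains to choose $q$ and $d$. For a small constant $c_3$, put

$$R=\min\{L,M/\omega,\omega^{-2}\},\qquad d=\lfloor c_3\min\{M,\sqrt R\}\rfloor.$$

If $d<2$, then $R=O(\min\{L,1/\omega\})$ and (b) follows from (a). Otherwise take $q=\lfloor c_3^2q_0R/d^2\rfloor\ge q_0$. Then $qd^2\ge cR$ and

$$qd\le2c_3q_0/\omega,\qquad N\le2c_3^2q_0L,\qquad d+3\le3c_3M.$$

For small $c_3$ we have $qd\le c_2/\omega$, $N\le L$ and dimension $d+3\le M$, as required.

### D. Removing Copies and Ties

Both runs have the following properties.

1. In each iteration, all new maximisers are copies of one vector.
2. When a second or later copy of a vector is added, all maximisers are copies of that vector.
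3. The residuals from which the copies of a vector $\phi$ are added have non-zero, pairwise non-parallel projections onto $\phi^\perp$.

The first two follow from the order of selection established above. For $\phi_*$, the third follows from the bound $U/10$ on the core part. For a core atom, the projections all have $e_*$ coordinate $U$. They are thus non-zero, and those of an earlier residual $r$ and a later one $r'$ are parallel only if $r-r'=t\phi$, where $t\ne0$ as the residual norm strictly decreases.

In Subsection IV-B and in group 1 this is impossible, since $r$ and $r'$ are orthogonal to the paired atom and $\phi$ is not. In group $i\ge2$, choose the sign of $\phi$ so that its component in $\mathcal V$ is $\beta v_i$. Both residuals then have positive inner product with $\phi$, and $\|r\|>\|r'\|$ forces $t>0$. But then $u_{i-1}$ increases from $r$ to $r'$, contrary to Lemma 6.

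Fix a finite horizon that covers the claimed number of iterations and the addition of all core atoms. Keep the sets $\Gamma^n$ fixed, so that the residuals depend continuously on the atoms. Treat the selected vectors one at a time, in the reverse order of their first selection. To treat $\phi$, replace its copies successively by

$$\pm\phi\cos\vartheta+\frac{Pr}{\|Pr\|}\sin\vartheta.$$

Here $P$ projects onto $\phi^\perp$, $r$ is the perturbed residual from which that copy is added, and the sign makes $\pm\langle\phi,r\rangle$ positive. The same small $\vartheta>0$ is used for all copies of $\phi$.

By property 3, which persists under small perturbations, each tilted copy strictly beats the other copies at its own iteration. The first copy also strictly beats all other atoms, because its residual is unchanged and its correlation has increased. Later copies do so by property 2. Before the first copy is added, no copy is a maximiser, by property 1 and the preference for new atoms. For small $\vartheta$, all strict inequalities already present are preserved.

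At the end of this process, every iteration within the horizon either has a unique maximiser, which is new, or has only old maximisers. The sets $\Gamma^n$ are thus forced under every tie rule, and the atoms are distinct. The perturbations can be arbitrarily small, so $\omega(\Phi)\ge\omega$ and the strict inequalities $\|r^n\|>\epsilon\|x\|$ persist. This completes the proof of Theorem 2. ■

## V. Discussion and Conclusion

Table I collects the worst-case iteration counts over dictionaries with $\omega(\Phi)\ge\omega$ and $\|\Phi\|^2\le L$, in the parameter range of Theorem 2.

**TABLE I.** Orders of the number of iterations needed to reach relative error $\epsilon$.

| Regime | MP, upper bound | GP, upper bound from (1) | GP, exact worst-case order |
|---|---|---|---|
| Dimension at most a fixed $M\ge3$, any $\epsilon\le1/2$ | $T$ | $TL$ | $T\min\{L,T\}$ |
| Unrestricted dimension, $\epsilon=1/2$ | $\omega^{-1}$ | $\omega^{-1}L$ | $\omega^{-1}\min\{L,\omega^{-2}\}$ |

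For $\epsilon=1/2$ and an arbitrary bound $M\ge3$ on the dimension, the two theorems agree to within a factor $O(\log 2M)$. We do not know whether this factor is necessary. We have also not determined the joint dependence when both $M$ and $\log(1/\epsilon)$ grow.

It was observed in [3] that GP has a weaker guarantee than MP although it performs better in experiments. Theorem 2 shows that GP really can be much slower than MP on the same dictionary and signal. The examples are highly coherent, so they do not contradict those experiments. Theorem 1 limits the slowdown: for given $\omega$ and $\epsilon$, the number of iterations stays bounded however many atoms the dictionary contains.
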